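\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bu}{\bar u}
\newcommand{\by}{\bar y}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Black-Box Lower Bounds for LP Crossover\\ along the Spiral Rays of PDHG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

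\begin{abstract}
Crossover turns an optimal solution of a linear program into an optimal basis. Liu and Lu showed that for an $m\times n$ constraint matrix this can be done, with probability one, by following the spiral rays of the primal-dual hybrid gradient method (PDHG). Their algorithm solves at most $n$ ordinary least squares (OLS) problems. We prove two lower bounds for algorithms that are given an exact primal-dual optimal pair and access the matrix only through exact queries, each with one right-hand side. Let $\mu=\min\{m,n-m\}$. First, an algorithm that uses matrix-vector products and unweighted OLS problems on arbitrary submatrices needs $\Omega(\sqrt{\mu})$ queries in the worst case, even to succeed with constant probability. Second, a guarantee that holds with probability one requires $\Omega(\mu)$ queries, even when arbitrarily weighted systems are allowed. The second bound is tight up to a constant factor. Hence the guarantee of Liu and Lu has the optimal order in this model whenever $m$ and $n-m$ are comparable.
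\end{abstract}

\section{Introduction}\label{sec:intro}

Interior point methods and first-order methods for linear programming (LP) need not converge to a vertex. Since branch-and-bound and warm starts rely on a basis, solvers follow these methods with a crossover step. The classical crossover of \citet{megiddo1991} uses simplex pivots. The success of PDLP \citep{applegate2021}, a solver based on the primal-dual hybrid gradient method (PDHG), has raised interest in alternatives.

\citet{liulu2024} proposed one. They showed that, while its basis is fixed, PDHG spirals around a ray whose direction is the residual of an ordinary least squares (OLS) problem on a column submatrix. Their crossover perturbs the data at random and pushes the solution along these rays. With probability one, it reaches an optimal vertex within $n$ OLS problems, where $n$ is the number of variables \citep[Theorem~11]{liulu2024}. They suggest several ways to do better. One could choose the perturbation strategically, solve an auxiliary LP by warm-started PDHG, or aim for a purely matrix-free method.

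We ask how much such ideas can gain in the worst case. All of them use the constraint matrix through matrix-vector products and OLS problems. We therefore treat the matrix as a black box, count these operations, and make all other computation free. The algorithm receives an exact optimal pair and may return any optimal basis, so the difficulty of solving the LP plays no role. Let $m$ be the number of constraints and $\mu=\min\{m,n-m\}$.

Our first and main contribution is a family of LPs on which any algorithm with $T$ products and unweighted OLS queries succeeds with probability $O((T+1)/\sqrt\mu)$ (Theorem~\ref{thm:ols}). The algorithm may query any submatrix with any right-hand side, and it need not stay feasible. The matrix is a staircase with $\Theta(\sqrt\mu)$ diagonal blocks, each of a hidden numerical rank, and every vertex reveals all these ranks. The singular values of a block decay so quickly that a query which stays below the rank uncovers only a bounded number of new ones. A query that overshoots the rank can reveal it at once. However, the coupling in the staircase lets each OLS problem overshoot in at most one block.

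Our second contribution concerns guarantees that hold with probability one, as that of Liu and Lu does. Such a guarantee needs $\Omega(\mu)$ queries, and $\mu+1$ queries suffice (Theorem~\ref{thm:sure} and Proposition~\ref{prop:upper}). This lower bound allows much stronger queries, including the Newton systems of interior point methods.

Both results count queries in exact arithmetic. They do not bound the running time of an algorithm that reads the entries of the matrix. For constant success probability, we do not close the gap between $\sqrt\mu$ and $\mu$.

\paragraph{Organization of the paper.}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:model} defines the model and describes what a query reveals. Sections~\ref{sec:ols} and~\ref{sec:sure} present the two lower bounds. Proofs are in the appendices.

\paragraph{Notations.}
$A_{I,S}$ is the submatrix with rows $I$ and columns $S$, and $A_S$ keeps all rows. $A^\dagger$ is the Moore--Penrose inverse, $\one$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $a^+=\max\{a,0\}$. A subspace and a matrix whose columns are an orthonormal basis of it share a symbol. A Gaussian vector or matrix has independent standard normal entries.

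Our random instances depend on a parameter $\lambda\to0$, with all dimensions fixed. For nonnegative random variables, ``$X\lesssim X'$ on the event $\cF$'' means that for each $\epsilon>0$ there is a constant $C$ with $\limsup_{\lambda\to0}\Prob(\cF,\ X>CX')\le\epsilon$. A quantity is $O(X')$ in these arguments if its norm is $\lesssim X'$.

\subsection{Related Work}\label{sec:related}

\paragraph{Crossover.}
\citet{megiddo1991} gave a strongly polynomial crossover from a primal-dual optimal pair. It was developed for practice by \citet{bixby1994} and \citet{andersen1996}, and \citet{beling1998} used fast matrix multiplication to find basic solutions. \citet{ge2025} perturb the objective on the optimal face, and \citet{rothberg2025} uses additional PDHG iterations to approach a corner. These works give algorithms. We know of no published lower bound on the number of least squares problems needed for crossover.

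\paragraph{Lower bounds.}
Lower bounds for matrix-vector products go back to \citet{nemirovski1983}. For randomized algorithms, see \citet{braverman2020}, \citet{derezinski2026} and \citet{shamir2026} on linear systems, and \citet{sun2021} on rank testing. The last of these is closest to our use of hidden ranks. These bounds do not carry over to our model, where one query solves a linear system and a binary search over column sets finds the rank of a generic low-rank matrix. Iteration lower bounds for interior point methods, such as that of \citet{allamigeon2018}, concern algorithms that follow a prescribed path.

\paragraph{Techniques.}
Our hard polytopes are in the spirit of deformed products \citep{amenta1999}. The use of many blocks that can only be resolved one at a time recalls the matroid lower bound of \citet{karp1988}. Conditioning on the solution of a random equation introduces a Jacobian weight, as in the Kac--Rice formula \citep{azais2009}. The adversary in Theorem~\ref{thm:sure} uses the upper barrier of \citet{batson2012}.

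\section{Black-Box Crossover}\label{sec:model}

\subsection{Preliminaries}

Consider the LP
\begin{equation}\label{eq:lp}
\min\ c^\top x\quad\text{s.t.}\quad Ax=b,\ x\ge0,
\end{equation}
where $A\in\R^{m\times n}$ has full row rank. A set $B$ of $m$ columns is an optimal basis if $A_B$ is nonsingular, $A_B^{-1}b\ge0$, and $c-A^\top A_B^{-\top}c_B\ge0$.

\begin{definition}[Black-box crossover]
An algorithm receives $b$, $c$ and a primal-dual optimal pair $(x^0,y^0)$ of \eqref{eq:lp}, and must output an optimal basis. It accesses $A$ only by queries, which are answered exactly. Its queries and its output are arbitrary measurable functions of the input, the earlier answers and a random seed.
\end{definition}

\begin{definition}[Product and OLS queries]\label{def:ols}
A product query chooses $(u,y)$ and receives $(Au,A^\top y)$. An OLS query chooses a submatrix $C$ of $A$ or of $A^\top$, by naming its rows and columns, and a vector $g$. It receives $C^\dagger g$ and the residual $g-CC^\dagger g$.
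\end{definition}

A constant number of these queries gives the spiral center and the spiral ray of any PDHG basis, for any perturbation of $b$ and $c$ \citep[Theorem~7]{liulu2024}. The same holds for a PDHG iteration and for a simplex pivot.

\begin{prop}\label{prop:upper}
With probability one, $\mu+1$ product and OLS queries suffice for crossover.
\end{prop}

Indeed, $m$ products reveal $A$. Alternatively, the residuals of $n-m$ OLS queries with $C=A^\top$ and Gaussian $g$ almost surely span $\ker A$, and one product gives $c-A^\top y^0$. Together with $x^0$, these data determine the optimal bases.

We also use a more general query.

\begin{definition}[Solve]\label{def:solve}
A solve chooses matrices $K_0,M_1,M_2,L_1,L_2$ and a vector $f$ such that
\[
K(A)=K_0+M_1AL_1+M_2A^\top L_2
\]
is square. If $K(A)$ is singular, the answer says so. Otherwise the answer is $(z,Au,A^\top y)$, where $z=K(A)^{-1}f$, $u=L_1z$ and $y=L_2z$.
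\end{definition}

A product is a solve with $M_1=M_2=0$. If a submatrix $C$ of $A$ or $A^\top$ has full row rank, then the solve
\begin{equation}\label{eq:kkt}
z_1+C^\top z_2=f_1,\qquad Cz_1=f_2
\end{equation}
answers an OLS query on $C$ when $f_1=0$, and on $C^\top$ when $f_2=0$. Inserting a weight matrix in front of $z_1$ in the first equation gives weighted least squares and interior point Newton systems. These are solves, but they are not OLS queries.

All our hard instances have $c=0$ and $y^0=0$, so optimal bases are just feasible bases. The vector $x^0$ is fixed, and we regard $b=Ax^0$ as the answer to one extra product query at the start. An $m_0\times n_0$ instance extends to any size with $m\ge m_0$ and $n-m\ge n_0-m_0$: take the direct sum with an identity matrix, append zero columns, and extend $x^0$ by ones. A query to the extended matrix is simulated by one query of the same type to the original matrix.

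\subsection{What a Solve Reveals}

If all of $A$ is known except a block $H$, then a solve in $A$ is a solve in $H$. We therefore consider solves in an unknown matrix $H$, fewer in number than either dimension of $H$.

Let $\tau_t$ be the transcript of the first $t$ solves. Let $U_t$ and $Y_t$ be the spans of their vectors $u$ and $y$. The transcript determines $HU_t$ and $H^\top Y_t$. The matrices with these values form an affine space $\cA(\tau_t)$ with direction space
\[
\cD_t=\{D:\ DU_t=0,\ D^\top Y_t=0\}.
\]
Every matrix in $\cA(\tau_t)$ for which the $t$ systems are nonsingular produces the same transcript. A new solve that is singular on all of $\cA(\tau_t)$ gives no information, and we skip it. Any other solve is nonsingular almost everywhere on $\cA(\tau_t)$. We write $\bu$ and $\by$ for the projections of its vectors onto $U_t^\perp$ and $Y_t^\perp$.

The \emph{response operator} of a solve at $H$ is
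\[
\cR_H=-\begin{bmatrix}L_1\\L_2\end{bmatrix}K(H)^{-1}\begin{bmatrix}M_1&M_2\end{bmatrix}
=:\begin{bmatrix}E&F\\F'&E'\end{bmatrix}.
\]
It does not depend on the right-hand side. If $(u',y')$ are the vectors of the same solve at $H+D$, then subtracting the two systems gives
\begin{equation}\label{eq:response}
u'=u+EDu'+FD^\top y',\qquad y'=y+F'Du'+E'D^\top y'.
\end{equation}

Unlike a product, a solve also tilts the distribution of $H$ inside $\cA(\tau_t)$. The response operator controls this tilt.

\begin{lemma}\label{lem:coarea}
For a deterministic algorithm there are a measure $\nu_t$ on transcripts and weights $w_\tau\ge0$ such that, for every measurable $g\ge0$,
\[
\int g(H,\tau_t(H))\,dH=\int\!\!\int_{\cA(\tau)}g(H,\tau)\,w_\tau(H)\,dH\,\nu_t(d\tau).
\]
The weight $w_\tau$ is positive exactly where the $t$ systems are nonsingular. For two such points $H,H+D\in\cA(\tau)$, the ratio $w_\tau(H+D)/w_\tau(H)$ is a product of factors $|1-\gamma|$, where each $\gamma$ is an eigenvalue of $\diag(D,D^\top)\cR_H$ for one of the solves. The number of factors is at most $t$ times the sum of the dimensions of $H$.
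\end{lemma}
The proof is in Appendix~\ref{app:coarea}.

\section{A Lower Bound for Spiral Rays}\label{sec:ols}

\begin{theorem}\label{thm:ols}
Let $\mu=\min\{m,n-m\}\ge16$ and $\kappa=\lfloor\sqrt\mu/4\rfloor$. There is a distribution on $m\times n$ crossover instances on which every randomized algorithm with at most $T$ product and OLS queries outputs an optimal basis with probability at most $(3T+9)/\kappa$.
\end{theorem}

The proof, in Appendix~\ref{app:ols}, combines the three propositions below.

\subsection{The Hard Instances}

By the extension above, we may take $m=16\kappa^2$ and $n=20\kappa^2$. All random objects below are independent. For $j=1,\dots,\kappa$, draw $r_j$ uniformly from $\{3\kappa+1,\dots,4\kappa\}$, and let
\[
\hat H_j=\sum_{l=1}^{r_j}\lambda^l\,p_{jl}q_{jl}^\top,
\]
with Gaussian vectors $p_{jl}\in\R^{16\kappa}$ and $q_{jl}\in\R^{4\kappa}$. Let $G_j$ be a Gaussian $16\kappa\times16\kappa$ matrix, and set
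\begin{equation}\label{eq:instance}
\hat A=\begin{bmatrix}
\hat H_1&G_1&*&*&\cdots&*&*\\
&&\hat H_2&G_2&\cdots&*&*\\
&&&&\ddots&\vdots&\vdots\\
&&&&&\hat H_\kappa&G_\kappa
\end{bmatrix},\qquad A=\hat A+\lambda^WG,\qquad W=20\kappa^3 .
\end{equation}
The starred blocks and the $m\times n$ matrix $G$ are Gaussian, and the blank blocks are zero. We call $\lambda^WG$ the noise. Because of it, every submatrix of $A$ has full rank almost surely, so every OLS query is a solve of the form \eqref{eq:kkt}.

The rows form $\kappa$ groups and the columns form $2\kappa$ groups. Column group $2j-1$ contains $\hat H_j$, and column group $2j$ contains $G_j$. On column group $a$, every entry of $x^0$ is $\lambda^{(4\kappa+1)a}$.

\begin{prop}[Vertices reveal the ranks]\label{prop:vertex}
With probability at least $1-2\kappa e^{-\kappa/2}-o(1)$ as $\lambda\to0$, every feasible basis contains exactly $r_j$ columns of group $2j-1$, for every $j$.
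\end{prop}
The proof is in Appendix~\ref{app:vertex}.

\subsection{The Depth of a Query}

Consider an OLS query on $A_{I,S}$ or its transpose. Let $k=\min\{|I|,|S|\}$. Let $I^*$ consist of the first $k$ rows of $I$, and $S^*$ of the last $k$ columns of $S$. Write $I^*(a)$ and $S^*(a)$ for the numbers of their elements in the first $a$ row groups and column groups, respectively. Define
\[
h_0=\max_{0\le j\le\kappa}\big(S^*(2j)-I^*(j)\big)\ge0,\qquad h_j=S^*(2j-1)-I^*(j-1)\quad(1\le j\le\kappa).
\]

\begin{definition}[Depth]
The depth of the query in block $i$ is
\[
d_i=(h_i-e_i)^+,\qquad e_i=\max\big(\{h_0\}\cup\{h_j-r_j:\ 1\le j\le\kappa,\ j\ne i\}\big).
\]
A product query has depth $0$. The query overshoots block $i$ if $d_i>r_i$.
\end{definition}

Two properties are immediate. The depth $d_i$ is computed without $r_i$. Also, \emph{a query overshoots at most one block}, since $d_i>r_i$ makes $i$ the unique maximizer of $h_j-r_j$. The next proposition says that, in every other block, the query barely feels the singular values beyond its depth.

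\begin{prop}\label{prop:depth}
Let $H_i$ be the block of $A$ in the position of $\hat H_i$, and regard a product or OLS query as a solve in $H_i$. On the event $d_i\le r_i$, its response operator satisfies
\[
\|E\|+\|E'\|\lesssim\lambda^{-d_i},\qquad\|F\|\,\|F'\|\lesssim\lambda^{-2d_i}.
\]
\end{prop}
The proof is in Appendix~\ref{app:depth}. There are finitely many submatrices, so the bounds also hold for adaptively chosen queries.

\subsection{The Ranks Stay Hidden}

Small sensitivity alone does not give a lower bound, since an algorithm can subtract exact answers and magnify what remains. We show that this gains at most two singular values per query.

Fix a block $i$ and an algorithm, which may depend on $\lambda$. Let $\xi$ consist of the seed and all random objects other than $r_i$, the vectors $p_{il},q_{il}$, and the noise in $H_i$. Given $\xi$, the algorithm makes deterministic solves in $H_i$. Let $\tau_t$ be their transcript, and let $d^{(t)}$ be the depth of query $t$ in block $i$. Define the \emph{frontier} by
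\[
\ell_0=0,\qquad\ell_t=\max\{\ell_{t-1},d^{(t)}\}+2.
\]
Note that $\ell_t$ is a function of $(\xi,\tau_{t-1})$. Let $\Prob_r$ denote probability given $r_i=r$.

\begin{prop}\label{prop:hidden}
Let $t\le\kappa+1$ and $3\kappa<r\le4\kappa$. If an event $\cF\subseteq\{\ell_t\le r\}$ is determined by $(\xi,\tau_t)$, then
\[
\Prob_r(\cF)\le\Prob_{4\kappa}(\cF)+o(1)\qquad\text{as }\lambda\to0.
\]
\end{prop}
The proof is in Appendix~\ref{app:hidden}.

Thus an algorithm learns $r_i$ only by overshooting block $i$ or by placing the frontier next to $r_i$ by luck. The first can happen for at most one of the $\kappa$ blocks per query. The second has probability about $2/\kappa$ per query at most.

\section{A Tight Bound for Probability One}\label{sec:sure}

\begin{theorem}\label{thm:sure}
Suppose that, on every $m\times n$ crossover instance, a randomized algorithm with probability one makes at most $T$ queries and outputs an optimal basis. The queries may be products, OLS queries and arbitrary solves. Then $T+1>10^{-5}\min\{m,n-m\}$.
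\end{theorem}
The proof is in Appendix~\ref{app:sure}. We have not optimized the constant.

The proof takes $n=2m$ and $x^0=\one$. An algorithm that never errs can output a vertex $x$ only if $x-\one$ is a kernel vector that it already knows. Each solve adds at most one dimension to the known kernel. On a set of matrices of positive measure, each new kernel vector has one large positive entry and one large negative entry. These entries confine all known feasible points to a ball of radius $O(\sqrt T)$ around $\one$. Every vertex has distance at least $\sqrt m$ from $\one$.

The following lemma provides the freedom to choose such kernel vectors.

\begin{lemma}\label{lem:free}
Consider a solve in $A$ after a transcript $\tau_t$, and suppose $\bu$ is not identically zero on $\cA(\tau_t)$. There are an open subset $\Omega\subseteq\cA(\tau_t)$ of full measure, on which the solve is nonsingular and $\bu\ne0$, and a linear space $\mathcal S$, such that the multiples of the pairs $(\bu,A\bu)$, $A\in\Omega$, form a dense subset of $\mathcal S$.
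\end{lemma}
The proof is in Appendix~\ref{app:free}.

\section{Conclusions and Discussions}

In the black-box model, crossover with a probability-one guarantee has query complexity $\Theta(\min\{m,n-m\})$. When $m$ and $n-m$ are comparable, the bound of \citet{liulu2024} can therefore be improved by at most a constant factor. If a constant failure probability is allowed, $\Omega(\sqrt n)$ products and OLS problems are still needed in this regime. This applies to every perturbation rule, to auxiliary LPs solved by PDHG from any warm start, and to matrix-free methods.

Several questions remain. The first is the gap between $\sqrt\mu$ and $\mu$ for constant success probability. The second is the power of reweighting. Scaling the columns of \eqref{eq:instance} by $x^0$ nearly decouples the blocks after row operations, so our argument does not extend to weighted least squares. Reweighted spiral rays are thus a natural candidate for a faster randomized crossover. Finally, the instances of Theorem~\ref{thm:ols} contain numbers of very different magnitudes, and Theorem~\ref{thm:sure} does not quantify the failure probability. Bounds in terms of a condition number would be of interest.

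\begin{thebibliography}{99}\small
\bibitem[Allamigeon et~al.(2018)]{allamigeon2018} X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig. Log-barrier interior point methods are not strongly polynomial. \emph{SIAM J. Appl. Algebra Geom.}, 2, 2018.
\bibitem[Amenta and Ziegler(1999)]{amenta1999} N.~Amenta and G.~M. Ziegler. Deformed products and maximal shadows of polytopes. \emph{Contemp. Math.}, 223, 1999.
\bibitem[Andersen and Ye(1996)]{andersen1996} E.~D. Andersen and Y.~Ye. Combining interior-point and pivoting algorithms for linear programming. \emph{Management Sci.}, 42, 1996.
\bibitem[Applegate et~al.(2021)]{applegate2021} D.~Applegate, M.~D\'iaz, O.~Hinder, H.~Lu, M.~Lubin, B.~O'Donoghue, and W.~Schudy. Practical large-scale linear programming using primal-dual hybrid gradient. \emph{NeurIPS}, 2021.
\bibitem[Aza\"is and Wschebor(2009)]{azais2009} J.-M. Aza\"is and M.~Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
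\bibitem[Batson et~al.(2012)]{batson2012} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.
\bibitem[Beling and Megiddo(1998)]{beling1998} P.~A. Beling and N.~Megiddo. Using fast matrix multiplication to find basic solutions. \emph{Theoret. Comput. Sci.}, 205, 1998.
\bibitem[Bixby and Saltzman(1994)]{bixby1994} R.~E. Bixby and M.~J. Saltzman. Recovering an optimal LP basis from an interior point solution. \emph{Oper. Res. Lett.}, 15, 1994.
\bibitem[Braverman et~al.(2020)]{braverman2020} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem[Derezi\'nski et~al.(2026)]{derezinski2026} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem[Federer(1969)]{federer1969} H.~Federer. \emph{Geometric Measure Theory}. Springer, 1969.
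\bibitem[Ge et~al.(2025)]{ge2025} D.~Ge, C.~Wang, Z.~Xiong, and Y.~Ye. From an interior point to a corner point: smart crossover. \emph{INFORMS J. Comput.}, 2025.
\bibitem[Karp et~al.(1988)]{karp1988} R.~M. Karp, E.~Upfal, and A.~Wigderson. The complexity of parallel search. \emph{J. Comput. System Sci.}, 36, 1988.
\bibitem[Liu and Lu(2024)]{liulu2024} T.~Liu and H.~Lu. A new crossover algorithm for LP inspired by the spiral dynamic of PDHG. arXiv:2409.14715, 2024.
\bibitem[Megiddo(1991)]{megiddo1991} N.~Megiddo. On finding primal- and dual-optimal bases. \emph{ORSA J. Comput.}, 3, 1991.
\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Rothberg(2025)]{rothberg2025} E.~Rothberg. Backing PDHG into a corner. arXiv:2511.13894, 2025.
\bibitem[Shamir(2026)]{shamir2026} O.~Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
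\bibitem[Sun et~al.(2021)]{sun2021} X.~Sun, D.~P. Woodruff, G.~Yang, and J.~Zhang. Querying a matrix through matrix-vector products. \emph{ACM Trans. Algorithms}, 17, 2021.
\bibitem[Wendel(1962)]{wendel1962} J.~G. Wendel. A problem in geometric probability. \emph{Math. Scand.}, 11, 1962.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:coarea}}\label{app:coarea}

\begin{proof}
It suffices to treat one solve on $\cA=\cA(\tau_t)$. The lemma then follows by induction, multiplying the weights and discarding transcripts that do not occur.

The functions $\bu$ and $\by$ are rational on $\cA$. Let $\Omega\subseteq\cA$ be the set where $K(H)$ is nonsingular and each of $\bu,\by$ is nonzero, unless it vanishes identically. This set is open and has full measure. Let $\phi(H)=(z,Hu,H^\top y)$ be the answer. Its level sets in $\Omega$ are the sets $\Omega\cap\cA(\tau_{t+1})$.

The linear space $\Lambda=\{(z,a,a'):K_0z+M_1a+M_2a'=0\}$ does not depend on $H$. For $H\in\Omega$, the map
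\[
(z,a,a')\mapsto(a-HL_1z,\ a'-H^\top L_2z)
\]
is a linear bijection from $\Lambda$ onto the space of all pairs $(\rho,\omega)$. Call its inverse $\Theta_H$. Differentiating the system shows that the derivative of $\phi$ in a direction $D\in\cD_t$ is $\Theta_H(D\bu,D^\top\by)$.

The map $D\mapsto(D\bu,D^\top\by)$ depends on $H$ only through the answer. If $\bu,\by\ne0$, its range is
\[
\cH=\{(\rho,\omega)\in Y_t^\perp\times U_t^\perp:\ \by^\top\rho=\bu^\top\omega\}.
\]
The range is $Y_t^\perp\times\{0\}$ if only $\by$ vanishes, $\{0\}\times U_t^\perp$ if only $\bu$ vanishes, and $\{0\}$ if both do. So $\phi$ has constant rank on $\Omega$.

The coarea formula \citep[3.2.22]{federer1969} now writes an integral over $\Omega$ as an integral over the level sets of $\phi$. The outer measure is Hausdorff measure on the answers. The weight $w(H)$ is the reciprocal of the product of the nonzero singular values of the derivative. On a level set, $1/w(H)$ is thus a constant times the volume factor of $\Theta_H$ on $\cH$. Set $w=0$ outside $\Omega$.

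Let $H$ and $H+D$ lie in one level set, so that $D\in\cD_{t+1}$. Put $J=\diag(D,D^\top)\cR_H$. The formula for $\Theta^{-1}$ gives $\Theta_H=\Theta_{H+D}(I-J)$.

We check that $J\cH\subseteq\cH$. Every vector in the range of $J$ has the form $(D\dot u,D^\top\dot y)$. If $\bu,\by\ne0$, it lies in $\cH$ because $\by^\top D=0$ and $D\bu=0$. If $\by$ vanishes identically, then a vector $(\dot u,\dot y)\in\cR_H\cH$ is a derivative of $(u,y)$ along $\cA$. Hence $\dot y\in Y_t$ and $D^\top\dot y=0$. The case where $\bu$ vanishes identically is symmetric.

Therefore $w(H+D)/w(H)=|\det((I-J)|_{\cH})|$, which has the stated form.
\end{proof}

\section{Proof of Proposition~\ref{prop:vertex}}\label{app:vertex}

\begin{proof}
Fix the ranks and the Gaussian objects, and let $\lambda\to0$. Write $\hat H_j=P_j\Sigma_jQ_j^\top$ with $\Sigma_j=\diag(\lambda,\dots,\lambda^{r_j})$. Let $Z_j$ be an orthonormal basis of $\ker P_j^\top$.

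Split row group $j$ into two groups by multiplying it by $\Sigma_j^{-1}P_j^\dagger$ and by $Z_j^\top$. Divide these by the values of $x^0$ on column groups $2j-1$ and $2j$, respectively. These row operations are invertible. Substitute $x=\diag(x^0)x'$. The constraints become
\[
\Gamma_\lambda(x'-\one)=0,\quad x'\ge0,\qquad\text{where}\quad
\Gamma_\lambda\to\Gamma=\diag(Q_1^\top,Z_1^\top G_1,\dots,Q_\kappa^\top,Z_\kappa^\top G_\kappa).
\]
Indeed, the blocks above the diagonal have order at most $\lambda^{-4\kappa}\lambda^{4\kappa+1}$. The noise has order at most $\lambda^{W-4\kappa-2\kappa(4\kappa+1)}$, and this exponent is positive.

Each diagonal block of $\Gamma$ is a Gaussian $p\times q$ matrix with $3q/4\le p\le q$ and $q\ge4\kappa$. By \citet{wendel1962}, $q$ Gaussian vectors in $\R^p$ fail to lie in a common open half-space through the origin with probability $\Prob(\mathrm{Bin}(q-1,1/2)\ge p)$. By Hoeffding's inequality this is at most $e^{-q/8}\le e^{-\kappa/2}$. So, with probability at least $1-2\kappa e^{-\kappa/2}$, some $y$ satisfies $\Gamma^\top y>0$.

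In that case the feasible points $x'$ are uniformly bounded for small $\lambda$, and their limit points satisfy $\Gamma x'=\Gamma\one$. Almost surely, the sum of the columns of a Gaussian $p\times q$ block lies in the span of no $p-1$ of its columns. Hence every limit point has at least $p$ positive entries in that block. By compactness, the same holds for every feasible point when $\lambda$ is small.

The numbers $p$ sum to $m$. A feasible basis therefore has exactly $p$ columns in each group, and $p=r_j$ for group $2j-1$. Fatou's lemma gives the stated probability.
\end{proof}

\section{Proof of Proposition~\ref{prop:depth}}\label{app:depth}

\begin{proof}
A product has response operator zero. Fix an OLS query on $A_{I,S}$ and ranks with $d:=d_i\le r_i$. Put $e=e_i$. Then $h_0\le e\le k$, and $e\ge h_j-r_j$ for all $j\ge1$, including $j=i$. Let
\[
\delta_j=(h_j-e)^+\le r_j,\qquad v=eW+\sum_{j=1}^\kappa\frac{\delta_j(\delta_j+1)}2 .
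\]
Note that $\delta_i=d$ and $v\le(e+1)W$.

\emph{Upper bound on the minors.}
Add any $D$ with $\|D\|\le\lambda^d$ to $\hat H_i$. We claim that every $k\times k$ minor of the perturbed $A_{I,S}$ is $O(\lambda^v)$, uniformly in $D$.

Apply orthogonal transformations within the row groups and the odd column groups of the minor, so that the selected part of each $\hat H_j$, or of $\hat H_i+D$, is diagonal. This preserves the block pattern in \eqref{eq:instance}. For $j\ne i$, the $l$-th largest diagonal entry is $O(\lambda^l)$, and it is zero for $l>r_j$. For $j=i$, it is $O(\lambda^{\min\{l,d\}})$. All other entries of $\hat A$ are $O(1)$.

Expand the minor into terms in which each factor comes either from $\hat A$ or from the noise. Consider a nonzero term with $e'$ noise factors. In each initial segment, the minor has at least as many columns as $S^*$ and at most as many rows as $I^*$. We make two counts.
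\begin{itemize}
\item In $\hat A$, the first $2j$ column groups are supported on the first $j$ row groups. Hence $e'\ge h_0$.
\item The first $2j-1$ column groups are supported on the first $j-1$ row groups and on $\hat H_j$. Hence the term uses at least $h_j-e'$ diagonal entries of block $j$.
\end{itemize}
For $j\ne i$, the second count gives $e'\ge h_j-r_j$. So $e'\ge e$. If $e'>e$, the term is $O(\lambda^{(e+1)W})$. If $e'=e$, it uses at least $\delta_j$ distinct diagonal entries of each block $j$, so it is $O(\lambda^v)$. This proves the claim.

\emph{Lower bound on one minor.}
We claim that $|\det A_{I^*,S^*}|\gtrsim\lambda^v$. Diagonalize as above with $D=0$. The transformations depend only on the $\hat H_j$, so the other blocks and $G$ remain independent and Gaussian.

The $l$-th singular value of the selected part of $\hat H_j$ is $\gtrsim\lambda^l$ whenever $l$ is at most $r_j$ and at most both of its dimensions. Indeed, this holds for the sum of the first $l$ rank-one terms, and the remaining terms are $O(\lambda^{l+1})$.

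Match the first $e$ columns to the last $e$ rows through noise entries. For $a>e$, match column $a$ to row $a-e$. Since $e\ge h_0$, each such column in groups $2j-1$ and $2j$ is matched within the first $j$ row groups. Since also $S^*(2j-2)-e\le I^*(j-1)$, exactly $\delta_j$ of these columns in group $2j-1$ are matched into row group $j$. Order the rows and columns within the groups so that these $\delta_j$ pairs carry the largest singular values. All other matched entries are Gaussian variables.

Given the $\hat H_j$, the determinant is a polynomial in independent Gaussian variables. Distinct nonzero terms give distinct monomials, because the Gaussian factors of a term determine which diagonal entries it uses. Our matching therefore gives a coefficient $\gtrsim\lambda^v$ in absolute value.

A polynomial of bounded degree in a bounded number of Gaussian variables is, in absolute value, $\gtrsim$ its largest coefficient. This follows from the compactness of the unit sphere of such polynomials, since each has a null zero set. The claim follows.

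\emph{The response operator.}
Let $\Delta(D_1,D_2)$ be the determinant of \eqref{eq:kkt} when $H_i$ is replaced by $H_i+D_1$ and $H_i^\top$ by $(H_i+D_2)^\top$. By Cauchy--Binet, it is, up to sign, the sum of the products of corresponding $k\times k$ minors of the two perturbed copies of $A_{I,S}$. The two claims give
\[
\big|\det\big(I-\diag(D_1,D_2^\top)\cR_{H_i}\big)\big|=\frac{|\Delta(D_1,D_2)|}{|\Delta(0,0)|}\lesssim1,
\]
uniformly over $\|D_1\|,\|D_2\|\le\lambda^d$.

Take $D_1=s_1a_1b_1^\top$ and $D_2^\top=s_2a_2b_2^\top$, with unit vectors $a_1,b_1,a_2,b_2$ and $s_1,s_2\in\{0,\lambda^d\}$. The determinant on the left is
\[
(1-s_1b_1^\top Ea_1)(1-s_2b_2^\top E'a_2)-s_1s_2\,(b_1^\top Fa_2)(b_2^\top F'a_1).
\]
Setting $s_2=0$ bounds $E$, and setting $s_1=0$ bounds $E'$. Then $s_1=s_2=\lambda^d$ bounds $\|F\|\|F'\|$.
\end{proof}

\section{Proof of Proposition~\ref{prop:hidden}}\label{app:hidden}

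\begin{proof}
Drop the index $i$. We prove by induction that, under $\Prob_r$ and on the event $\{\ell_t\le r\}$,
\begin{equation}\label{eq:inv}
\big\|[q_1\cdots q_{\ell_t}]^\top u\big\|\gtrsim\|u\|,\qquad
\big\|[p_1\cdots p_{\ell_t}]^\top y\big\|\gtrsim\|y\|,
\end{equation}
uniformly over $u\in U_t$ and $y\in Y_t$. This is trivial for $t=0$. Step~1 derives the proposition at time $t$ from \eqref{eq:inv}, and Step~2 derives \eqref{eq:inv} at time $t+1$.

\emph{Step 1: resampling beyond the frontier.}
Fix a possible rank $r'\ge r$ and an integer $\ell\le r$. Let $\cF\subseteq\{\ell_t\le\ell\}$ be determined by $(\xi,\tau_t)$. We work on $\cF$. Write $U=U_t$, $Y=Y_t$ and
\[
H=P\Sigma Q^\top+N+\text{noise},\qquad N=\sum_{\ell<l\le r}\lambda^lp_lq_l^\top,
\]
where $P$ and $Q$ hold the first $\ell$ vectors and $\Sigma=\diag(\lambda,\dots,\lambda^\ell)$.

Draw fresh Gaussian vectors $p_l',q_l'$. Let $N'=\sum_{\ell<l\le r'}\lambda^lp_l'q_l'^\top$ and $Z=N'-N=O(\lambda^{\ell+1})$. Define
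\begin{align*}
Q'^\top&=Q^\top-\Sigma^{-1}(Y^\top P)^\dagger Y^\top Z,&\Pi_1&=I-P(Y^\top P)^\dagger Y^\top,\\
P'&=P-\Pi_1ZU(Q'^\top U)^\dagger\Sigma^{-1},&\Pi_2'&=I-U(Q'^\top U)^\dagger Q'^\top.
\end{align*}
By \eqref{eq:inv}, $Y^\top P$ has full row rank and $Q^\top U$ has full column rank with probability tending to one, and their pseudoinverses are $O(1)$. Hence $Q'-Q=O(\lambda)$, the same statements hold for $Q'^\top U$, and $P'-P=O(\lambda)$. Substitution gives
\[
D:=(P'\Sigma Q'^\top+N')-(P\Sigma Q^\top+N)=\Pi_1Z\Pi_2'=O(\lambda^{\ell+1}).
\]
Since $Y^\top\Pi_1=0$ and $\Pi_2'U=0$, we have $D\in\cD_t$. The \emph{resampled instance} consists of $P'$, $Q'$, the fresh vectors, and the old noise and $\xi$. Its block is $H+D$.

Each of the first $t$ queries has depth at most $\ell$. By Proposition~\ref{prop:depth}, the diagonal blocks of $\diag(D,D^\top)\cR_H$ are $O(\lambda)$, and the product of the norms of its off-diagonal blocks is $O(\lambda^2)$. A block diagonal similarity balances the off-diagonal blocks, so all eigenvalues are $O(\lambda)$. Thus, outside an event of probability $o(1)$, the $t$ systems stay nonsingular and the resampled instance has the same transcript. By Lemma~\ref{lem:coarea}, $w_\tau(H+D)/w_\tau(H)=1+O(\lambda)$.

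We now compare the laws. Fix $\xi$, $\tau$, and both the old and the fresh vectors with index above $\ell$. By Lemma~\ref{lem:coarea}, the remaining variables $(P,Q,H)$, with $H\in\cA(\tau)$, are integrated against
\[
\varphi(P,Q)\;\psi(H-P\Sigma Q^\top-N)\;w_\tau(H),
\]
where $\varphi$ is the Gaussian density and $\psi$ is the density of the noise. With $N'$ in place of $N$, the same expression and the same outer measures describe $\Prob_{r'}$.

Consider the map $(P,Q,H)\mapsto(P',Q',H+D)$.
\begin{itemize}
\item It preserves $Y^\top P$.
\item Given $Y^\top P$, it translates $Q$.
\item Given $Y^\top P$ and $Q'$, it acts affinely on the component of $P$ orthogonal to $Y$. The linear part is right multiplication by $I+(Y^\top P)^\dagger Y^\top ZU(Q'^\top U)^\dagger\Sigma^{-1}=I+O(\lambda)$.
\item Given $P$ and $Q$, it translates $H$ within $\cA(\tau)$.
\end{itemize}
For $\epsilon>0$, discard an event of probability at most $\epsilon+o(1)$ so that all implied constants are deterministic. On the rest, the map is injective and its Jacobian is $1+O(\lambda)$. It preserves the argument of $\psi$, and it changes $\varphi$ and $w_\tau$ by factors $1+O(\lambda)$. Change variables, let $\lambda\to0$, and then let $\epsilon\to0$. Uniformly over measurable sets $\cG$ of instances, we obtain
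\begin{equation}\label{eq:transfer}
\Prob_r(\cF,\ \text{the resampled instance lies in }\cG)\le\Prob_{r'}(\cF\cap\cG)+o(1).
\end{equation}
Taking $\ell=r$, $r'=4\kappa$ and $\cG$ the set of all instances gives the proposition at time $t$.

\emph{Step 2: the next query.}
Fix $\ell\le r-2$, and apply Step~1 with $r'=r$ and $\cF=\{\ell_{t+1}=\ell+2\}$. By \eqref{eq:transfer}, a property that the resampled instance has on all but $\epsilon$ of the probability of $\cF$ holds for the original instance on all but $\epsilon+o(1)$ of it. So it suffices to prove \eqref{eq:inv} at time $t+1$ for the resampled instance.

Query $t+1$ is the same in both instances and has depth at most $\ell$. Let $\bu,\by$ and $\bu',\by'$ be its projected vectors at $H$ and at $H+D$. Since $D\in\cD_t$, projecting \eqref{eq:response} gives
\[
\bu'=\bu+\bar ED\bu'+\bar FD^\top\by',\qquad\by'=\by+\bar F'D\bu'+\bar E'D^\top\by',
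\]
where the bars denote compressions to $U^\perp$ and $Y^\perp$. Put
\[
\eta=\lambda^{\ell+1},\qquad f=\eta\|\bar F\|,\qquad f'=\eta\|\bar F'\|,\qquad\alpha=\|\bu\|+f\|\by\|.
\]
By Proposition~\ref{prop:depth}, $\bar ED$ and $\bar E'D^\top$ are $O(\lambda)$, and $ff'\lesssim\lambda^2$. Thus $\|\bu'\|\lesssim\|\bu\|+f\|\by'\|$ and $\|\by'\|\lesssim\|\by\|+f'\|\bu'\|$. It follows that
\[
\|\bu'\|\lesssim\alpha,\qquad f\|\by'-\by\|\lesssim ff'\alpha+\lambda f\|\by\|\lesssim\lambda\alpha.
\]
Let $\Pi_2=I-U(Q^\top U)^\dagger Q^\top$, so that $\Pi_2'=\Pi_2+O(\lambda)$. Keeping only the leading term of $Z$, we get $\bu'=u^\circ+O(\lambda\alpha)$, where
\[
u^\circ=\bu+\eta\bar F\Pi_2^\top\big(q'_{\ell+1}p_{\ell+1}'^\top-q_{\ell+1}p_{\ell+1}^\top\big)\Pi_1^\top\by .
\]

The matrix $\Pi_1$ is the identity on $Y^\perp$, and $\Pi_2^\top$ is a projection onto $U^\perp$. Hence $\|\Pi_1^\top\by\|\ge\|\by\|$ and $\|\bar F\Pi_2^\top\|\ge\|\bar F\|$. Given the original instance, $u^\circ$ is a fixed vector plus
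\[
\eta\,(p_{\ell+1}'^\top\Pi_1^\top\by)\,\bar F\Pi_2^\top q'_{\ell+1}.
\]
The scalar in parentheses is Gaussian with standard deviation at least $\|\by\|$. The independent vector $\bar F\Pi_2^\top q'_{\ell+1}$ has standard deviation at least $\|\bar F\|$ in some direction. Therefore $\|u^\circ\|\gtrsim f\|\by\|$. Also $\bu=u^\circ+O(f\|\by\|)$, so $\|u^\circ\|\gtrsim\alpha$.

If $\alpha=0$, then $\bu'=0$ and the space $U$ does not grow. Otherwise the direction of $\bu'$ is within $O(\lambda)$ of that of $u^\circ\in U^\perp$. The key point is that $u^\circ$ is independent of $q'_{\ell+2}$.

Let $V=U+\R u^\circ$, and let $g\in V$ be a unit right singular vector of $Q^\top|_V$ for its least singular value. Since $U$ has codimension one in $V$, \eqref{eq:inv} shows that the other singular values are $\gtrsim1$. By independence, $|g^\top q'_{\ell+2}|\gtrsim1$. For $x=ag+x_1\in V$ with $x_1\perp g$, we obtain
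\[
\|x_1\|\lesssim\|Q^\top x\|,\qquad|a|\lesssim|x^\top q'_{\ell+2}|+\|x_1\|.
\]
So $[Q\ \ q'_{\ell+2}]^\top$ is bounded below on $V$. This survives the $O(\lambda)$ changes from $Q$ to $Q'$ and from $V$ to $U+\R\bu'$. It proves the first half of \eqref{eq:inv} at time $t+1$. The second half follows in the same way, with $\by'$ and $p'_{\ell+2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ols}}\label{app:ols}

\begin{proof}
We may assume $T\le\kappa$. For each $\lambda$, take any algorithm with at most $T$ queries. Counting the query for $b$ and padding if necessary, it makes exactly $T'=T+1$ queries.

Fix a block $i$. Let $\hat r$ be the number of output columns in group $2i-1$. If $r_i=r$ and $\hat r=r$, then one of the following holds.
\begin{enumerate}
\item Some query overshoots block $i$.
\item For some $t$, we have $\ell_{t-1}\le r$ and $r\in\{\ell_t-2,\ell_t-1\}$.
\item We have $\ell_{T'}\le r$ and $\hat r=r$.
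\end{enumerate}
Indeed, suppose the first and third cases fail, and take the first $t$ with $\ell_t>r$. Then $\ell_t-2=\max\{\ell_{t-1},d^{(t)}\}\le r$, which is the second case.

For a given $t$, the second event is determined by $(\xi,\tau_{t-1})$. The third is determined by $(\xi,\tau_{T'})$. By Proposition~\ref{prop:hidden}, their probabilities under $\Prob_r$ are at most their probabilities under $\Prob_{4\kappa}$, plus $o(1)$. Under this single measure, each outcome satisfies the second or third condition for at most $2T'+1$ pairs consisting of a rank $r$ and one of these events. Averaging over the $\kappa$ values of $r$ gives
\[
\Prob(\hat r=r_i)\le\Prob(\text{some query overshoots block }i)+\frac{2T'+1}\kappa+o(1).
\]

Each query overshoots at most one block, so the average of the first term over $i$ is at most $T'/\kappa$. By Proposition~\ref{prop:vertex}, the success probability is at most
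\[
\frac{3T'+1}\kappa+2\kappa e^{-\kappa/2}+o(1)\le\frac{3T+8.5}\kappa+o(1),
\]
where we used $2\kappa^2e^{-\kappa/2}\le32e^{-2}<4.5$.

The algorithm was chosen arbitrarily for each $\lambda$, so this bound holds for the supremum over algorithms. Only finitely many values of $T$ matter. Hence one sufficiently small $\lambda$, depending only on $\kappa$, proves the theorem.
\end{proof}

\section{Proof of Lemma~\ref{lem:free}}\label{app:free}

\begin{proof}
Take $\Omega$ as in Appendix~\ref{app:coarea}, and fix $A_0\in\Omega$ with projected vectors $\bu_0,\by_0$. Let $\cZ=\R\times Y_t^\perp\times U_t^\perp$, and denote its dimension by $N+1$. Using the compressed response operator at $A_0$, define linear functions of $\zeta=(\theta,\rho,\omega)\in\cZ$ by
\[
\bu(\zeta)=\theta\bu_0+\bar E\rho+\bar F\omega,\qquad
\by(\zeta)=\theta\by_0+\bar F'\rho+\bar E'\omega,\qquad
\pi(\zeta)=(\bu(\zeta),\rho).
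\]
Say that $A_0+D\in\Omega$ \emph{attains} the point $(1,D\bu,D^\top\by)$. By \eqref{eq:response}, its projected vectors are the values of $\bu(\cdot)$ and $\by(\cdot)$ at that point. Conversely, if $\theta\ne0$, $A_0+D\in\Omega$ and
\begin{equation}\label{eq:attain}
D\bu(\zeta)=\rho,\qquad D^\top\by(\zeta)=\omega,
\end{equation}
then $A_0+D$ attains $\zeta/\theta$, by uniqueness of the solution of the system. Since $A\bu=A_0\bu+\rho$, it suffices to show that the multiples of $\pi(\zeta)$, for attained $\zeta$, are dense in a linear space.

We construct a subspace $\cZ'$ containing all attained points, and a rational map $\chi:\cZ'\to\cZ$, with three properties:
\begin{itemize}
\item $\pi\circ\chi=\pi$;
\item $\chi$ fixes some attained point $\zeta_1$;
\item \eqref{eq:attain} has a solution $D\in\cD_t$ at $\chi(\zeta)$ for almost all $\zeta\in\cZ'$.
\end{itemize}

If $\by$ vanishes identically on $\Omega$, take $\cZ'=\{\omega=0\}$ and let $\chi$ be the identity. The attained points span $\cZ'$, so $\by(\cdot)=0$ on it, and \eqref{eq:attain} is solvable whenever $\bu(\zeta)\ne0$.

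Otherwise, for $\bu(\zeta),\by(\zeta)\ne0$, the system \eqref{eq:attain} is solvable exactly when
\[
\Psi(\zeta):=\by(\zeta)^\top\rho-\bu(\zeta)^\top\omega=0.
\]
The map $\zeta\mapsto(\bu,\rho,\by,\omega)$ is injective, since $\bu_0\ne0$. Let $k=\dim\ker\pi\ge1$. The pairs $(-\omega,\by)$ that come from $\ker\pi$ form a space of dimension $k$. The orthogonal complement of $\pi(\cZ)$ in $U_t^\perp\times Y_t^\perp$ has dimension $k-1$. Hence there are $\zeta_*\in\ker\pi$ and a nonzero linear form $L$ with
\[
\Psi(\zeta+a\zeta_*)=\Psi(\zeta)+aL(\zeta)\qquad\text{for all }\zeta\text{ and }a.
\]
If $L(\zeta_1)\ne0$ at some attained $\zeta_1$, take $\cZ'=\cZ$ and $\chi(\zeta)=\zeta-\Psi(\zeta)\zeta_*/L(\zeta)$. If not, take $\cZ'=\ker L$. By the rank computation in Appendix~\ref{app:coarea}, the attained points contain a manifold of dimension $N-1$ in $\{\theta=1\}$. Their multiples thus contain an open subset of $\cZ'$. So $\Psi=0$ on $\cZ'$, and we let $\chi$ be the identity.

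In every case, let $A_0+D_1$ attain $\zeta_1$. Let $D(\zeta)$ be the solution of \eqref{eq:attain} at $\chi(\zeta)$ that is nearest to $D_1$ in the Frobenius norm. The system has constant rank near $\zeta_1$, so $D(\zeta)$ is a rational function with $D(\zeta_1)=D_1$. The conditions that $\chi(\zeta)$ has $\theta\ne0$ and that $A_0+D(\zeta)\in\Omega$ say that certain rational functions are nonzero. They hold at $\zeta_1$, hence for almost all $\zeta\in\cZ'$. For these $\zeta$, the vector $\pi(\zeta)$ is a multiple of an attained value. So the multiples of attained values are dense in $\pi(\cZ')$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sure}}\label{app:sure}

\begin{proof}
By the extension in Section~\ref{sec:model}, we may take $n=2m$ and $x^0=\one$. We now let $T$ include the query for $b$, and suppose $1\le T\le10^{-5}m$. We show that every deterministic algorithm with $T$ queries fails on a set of matrices of positive Lebesgue measure. Fubini's theorem then rules out a randomized algorithm that succeeds with probability one on each matrix. For almost every $A$, all OLS queries are solves.

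\emph{The invariant.}
The known kernel $\cK_t=U_t\cap\ker A$ is determined by $\tau_t$. Call it \emph{pinned} if it has an orthonormal basis $p_1,\dots,p_k$ and there are indices $i_a^+,i_a^-$, for $a\le k$, with the following properties.
\begin{enumerate}
\item[(i)] $p_a(i_a^+)>1/12$ and $p_a(i_a^-)<-1/12$.
\item[(ii)] $|p_{a'}(i_a^\pm)|<1/(48T)$ for $a'>a$.
\item[(iii)] Let $v_a^\pm=(p_1(i_a^\pm),\dots,p_{a-1}(i_a^\pm),0,\dots,0)\in\R^T$, let $M=\sum_{a,\pm}v_a^\pm(v_a^\pm)^\top$, and let $\beta=16(T+2k)/n$. Then $M\prec\beta I$ and $\tr(\beta I-M)^{-1}\le n/16$.
\end{enumerate}
The zero space is pinned. We show that if $\cK_t$ is pinned and $t<T$, then $\cK_{t+1}$ is pinned on a nonempty open subset of $\cA(\tau_t)$. Being pinned is a semialgebraic condition, hence measurable. By Lemma~\ref{lem:coarea} and induction, $\cK_T$ is then pinned on a set of positive measure.

\emph{The possible new directions.}
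If $\bu$ vanishes identically, the known kernel does not change. Otherwise take $\Omega$ and $\mathcal S$ from Lemma~\ref{lem:free}. If $A\bu\notin AU_t$ for some $A\in\Omega$, this holds on an open set, and there the known kernel does not change.

In the remaining case, the second component of every pair in $\mathcal S$ lies in $AU_t$. For $(u,g)\in\mathcal S$, let $u_1$ be the unique vector in $U_t\cap\cK_t^\perp$ with $Au_1=g$, and put $p=u-u_1$. This defines a linear map, with range $V\subseteq\cK_t^\perp$. Each $A\in\Omega$ gives a nonzero $p\in V\cap\ker A$, and $\cK_{t+1}=\cK_t+\R p$. The multiples of these vectors are dense in $V$.

We claim that $\dim V>m-t$. Suppose not, and write $V=V_1\oplus(V\cap U_t)$. By adding elements of $\cD_t$ to $A$, we can prescribe the $Y_t^\perp$-component of $A$ on $V_1$ arbitrarily. Since $\dim V\le\dim Y_t^\perp$, we can make it injective, with image independent of the $Y_t^\perp$-component of $A(V\cap U_t)$. As $V\cap\cK_t=\{0\}$, the matrix $A$ is then injective on $V$. This is an open condition, so it holds somewhere in $\Omega$, a contradiction.

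\emph{Choosing the indices.}
We recall the barrier step of \citet{batson2012}. Let $v(i)=(p_1(i),\dots,p_k(i),0,\dots,0)$, so that $\sum_iv(i)v(i)^\top\preceq I$. Suppose $M\prec\beta I$ and $\Phi:=\tr(\beta I-M)^{-1}\le n/16$. Put $\delta=16/n$ and $R=((\beta+\delta)I-M)^{-1}$. Since $\Phi-\tr R\ge\delta\tr R^2$,
\[
\sum_{i=1}^n\left(\frac{v(i)^\top R^2v(i)}{\Phi-\tr R}+v(i)^\top Rv(i)\right)\le\frac1\delta+\Phi\le\frac n8 .
\]
So any set of at least $n/8$ indices contains one whose summand is at most $1$. By the Sherman--Morrison formula, adding its $v(i)v(i)^\top$ to $M$ and $\delta$ to $\beta$ preserves both conditions in (iii).

Let $\Pi$ be the orthogonal projector onto the vectors of $V$ that vanish at all earlier indices $i_a^\pm$. Its rank is at least $m-3T\ge3n/8$. Hence at least $n/6$ indices have $\Pi_{ii}\ge1/4$. Choose $i^+$ among them by the barrier step. At most $64$ indices $i$ have $|\Pi_{i^+i}|>1/8$, and $n/6-64\ge n/8$. A second barrier step therefore gives $i^-$ with $\Pi_{i^-i^-}\ge1/4$ and $|\Pi_{i^+i^-}|\le1/8$.

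Subtract column $i^-$ of $\Pi$ from column $i^+$, and normalize. This gives a unit vector $p\in V$ that vanishes at the earlier indices and satisfies
\[
\pm p(i^\pm)\ge\frac1{8\sqrt2}>\frac1{12}.
\]
Every unit vector of $V$ close enough to $p$ extends the basis while preserving (i)--(iii). By density and continuity, a nonempty open set of matrices produces such a direction. This completes the induction.

\emph{A pinned kernel reveals no vertex.}
Let $x=\one+\sum_as_ap_a\ge0$. For each $a$, choose the index $i\in\{i_a^+,i_a^-\}$ with $s_ap_a(i)\le-|s_a|/12$. Then $x_i\ge0$ gives
\[
\frac{|s_a|}{12}\le1+\Big|\sum_{a'<a}s_{a'}p_{a'}(i)\Big|+\Big|\sum_{a'>a}s_{a'}p_{a'}(i)\Big|.
\]
Take the Euclidean norm over $a$. By (iii) and $\beta\le48T/n\le48^{-2}$, the first sum contributes at most $\|s\|/48$. By (ii), so does the second. Hence $\|s\|\le24\sqrt T$. The number of zero entries of $x$ is at most $\|x-\one\|^2\le576T<m$, so $x$ is not a vertex.

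\emph{The output fails.}
Fix a final transcript $\tau$ with pinned kernel. Suppose the output $B$ is a feasible basis for almost every $A\in\cA(\tau)$. The vector $b$ is constant on $\cA(\tau)$, and $\cD_T$ has a basis of rank-one matrices. By Cramer's rule, along a line in a rank-one direction each entry of $A_B^{-1}b$ is a ratio of two affine functions. A nonconstant ratio of this kind is negative on an interval. So $A_B^{-1}b$ is constant on almost every such line, and, being rational, it is constant on $\cA(\tau)$.

Let $x$ be this common basic solution. Then $D(x-\one)=0$ for all $D\in\cD_T$. Since $Y_T^\perp\ne\{0\}$, this forces $x-\one\in U_T$, and hence $x-\one\in\cK_T$. This contradicts the previous step.

So the output fails on a subset of positive measure of $\cA(\tau)$ for every pinned transcript. By Lemma~\ref{lem:coarea}, the algorithm fails on a set of matrices of positive measure.
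\end{proof}

\end{document}
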